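# A speed limit for time-scaled inertial dynamics with doubly acting dry friction

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Adly, Attouch and Le showed that dry friction acting on $\dot x+\beta\nabla f(x)$ turns a first-order system into the gradient flow in finite time, and they accelerated this system by time scaling. Their system has no mass, so it accepts every time scale. We ask which time scales the friction can enforce once the mass is restored.

Let $f$ be convex on a Hilbert space, with a minimizer and an $L$-Lipschitz gradient. Assume that its $k$-th derivative is Lipschitz on bounded sets, where $k\in\{1,2,3\}$. Let $\beta(t)=ct^p$, and let the viscous coefficient satisfy $\liminf\gamma(t)/\beta(t)>L$. We prove that every trajectory locks onto the time-scaled gradient flow in finite time, for every such $f$, if and only if $p\le 2k-1$. The critical scales give the rates $o(t^{-2})$, $o(t^{-4})$ and $o(t^{-6})$ for the values.

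The proof rests on a decay estimate, with optimal exponent, for the acceleration of gradient curves. A convex quartic polynomial on $\ell^2$ shows that this estimate does not extend to all $k$. We also treat the weaker viscosity produced by the original time scaling. For strongly convex quadratics, all trajectories then lock when $p=1$, and some do not when $p>1$.

Mathematics Subject Classifications: 34A60, 37N40, 47J35, 90C25.

Key words and phrases: dry friction; time scaling; damped inertial dynamic; finite-time locking; gradient flow.

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space, let $f:\mathcal H\to\mathbb R$ be convex and differentiable, and let $\varphi=r\|\cdot\|$ with $r>0$. Adly, Attouch and Le [4] study the inclusion

$$\text{(DRYAD)}\qquad \gamma(\dot x+\beta\nabla f(x))+\partial\varphi(\dot x+\beta\nabla f(x))+\nabla f(x)\ni0 ,$$

with constants $\gamma,\beta>0$. After a finite time the argument of $\partial\varphi$ vanishes, and the trajectory follows the gradient flow. A change of time then makes $\beta$ grow and improves the convergence rate.

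Mechanically, the state rests on a belt that moves with velocity $-\beta\nabla f(x)$, and friction eventually makes it stick to the belt. A massless state can follow a belt at any speed. A mass cannot, because dry friction transmits a force of size at most $r$. This raises the question studied here: **how fast may the time scale grow if dry friction is still to lock a mass onto the gradient flow?**

We consider, on $[t_0,+\infty)$ with $t_0>0$,

$$\text{(mDRYAD)}\qquad \ddot x+\gamma(t)\big(\dot x+\beta(t)\nabla f(x)\big)+\partial\varphi\big(\dot x+\beta(t)\nabla f(x)\big)+\nabla f(x)\ni0 .$$

A solution is a $C^1$ curve with locally absolutely continuous derivative that satisfies the inclusion almost everywhere. It *locks* if $\dot x+\beta\nabla f(x)=0$ on some half-line. Since $\partial\varphi(0)$ is the closed ball of radius $r$, a curve with $\dot x=-\beta\nabla f(x)$ solves (mDRYAD) exactly when

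$$\|\ddot x+\nabla f(x)\|\le r\quad\text{a.e.}\tag{1.1}$$

Throughout, $\gamma\ge0$ is continuous, $\beta>0$ is of class $C^1$, and $B(t)=1+\int_{t_0}^t\beta$. We assume that, for some $K\geq 1$,

$$\text{(H)}\qquad 0\le\dot\beta\le K\beta^2/B,\qquad \beta\le KB .$$

This covers $\beta=ct^p$ with $p\ge0$, and $\beta=e^{ct}$ with $c>0$.

We write $f\in\mathcal F_k$ if $f$ is convex, has a minimizer, is of class $C^k$, and $D^kf$ is Lipschitz on bounded sets. The standing smoothness assumption of [4] is the case $k=1$. To handle arbitrary initial data we use the condition

$$\text{(V)}\qquad \nabla f\text{ is $L$-Lipschitz on }\mathcal H,\qquad \liminf_{t\to+\infty}\gamma(t)/\beta(t)>L .$$

Our main result is Corollary 4.2. For $k\in\{1,2,3\}$ and under (V), all solutions lock for all $f\in\mathcal F_k$ if and only if

$$(\mathrm C_k)\qquad \beta(t)^2=O\big(B(t)^{2-1/k}\big).$$

For powers this reads as follows.

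| Lipschitz derivative | locking for all $f$ | values at the critical power |
|---|---|---|
| $\nabla f$ | $p\le1$ | $o(t^{-2})$ |
| $\nabla^2 f$ | $p\le3$ | $o(t^{-4})$ |
| $D^3f$ | $p\le5$ | $o(t^{-6})$ |

Thus the quadratic time scale chosen in [4] to match Nesterov's method is the fastest one that friction can enforce on the class $\mathcal F_1$. When $(\mathrm C_k)$ fails, a single function of one variable defeats every viscosity and every friction coefficient. The threshold concerns locking only: under (V), the values decay like $o(1/B)$ on both sides of it.

### 1.1 Background

#### 1.1.1 Dry friction

Finite-time stabilization by friction acting on the velocity is studied in [3, 2] and, recently, with implicit Hessian-driven damping in [1]. In those works the state comes to rest.

The closest inertial predecessor of our work is [5]. There friction acts on the velocity plus a constant multiple of the gradient, Hessian-driven damping is present, and the resulting algorithms become steepest descent after finitely many steps. Here $\beta$ may be unbounded, and no Hessian term helps the mass to follow the curve. Condition (1.1) is the usual equivalent-control condition of sliding mode theory [15].

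#### 1.1.2 Time scaling

Arbitrarily fast rates can be obtained in continuous time by changing the clock [16, 6]. For this reason, lower bounds such as those of [12] first impose a normalization of time. In (mDRYAD), the friction coefficient singles out the admissible clocks.

#### 1.1.3 Regularizing effects

A gradient curve, that is, a solution of $X'=-\nabla f(X)$, satisfies $\|X'(u)\|=O(1/u)$ when $f$ is convex and has a minimizer [9]. See [13] for finer results on the values. For quadratics, the spectral theorem also gives $\|X''(u)\|=o(u^{-2})$. We prove that

$$\|X''(u)\|=o\big(u^{-2+1/k}\big)\qquad\text{for } f\in\mathcal F_k,\ k\in\{1,2,3\},$$

and that this exponent is optimal. We know of no earlier version of the cases $k=2,3$. The case $k=3$ uses an operator form of Glaeser's inequality for nonnegative functions [11].

### 1.2 Contents

Section 2 gives the energy estimates. Section 3 studies the derivative of the dual variable $\nabla f(x)$. Section 4 determines the critical time scaling, and Section 5 treats the viscosity produced by the time scaling of [4]. The quartic example is in Appendix A.

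## 2 Study of the second-order system (mDRYAD)

### 2.1 Wellposedness

Suppose that $\nabla f$ is Lipschitz. In finite dimension, (mDRYAD) is an upper semicontinuous inclusion with compact convex values and linear growth. It therefore has a global solution for all Cauchy data [7].

If moreover $f\in\mathcal F_2$, put $y=\dot x+\beta\nabla f(x)$. The system becomes

$$\dot x=y-\beta\nabla f(x),\qquad \dot y+\partial\varphi(y)\ni-\gamma y+(\dot\beta-1)\nabla f(x)+\beta\nabla^2f(x)\big(y-\beta\nabla f(x)\big).$$

This is a maximally monotone inclusion with a perturbation that is Lipschitz on bounded sets and has linear growth. It has a unique global solution in any Hilbert space [9, Chapter III].

For $k=1$ in infinite dimension we do not claim existence. Our results apply to every solution and, except in Section 5, do not use uniqueness.

### 2.2 Energy estimates

We take $u=B(t)$ as the new time and denote $d/du$ by a prime. Set

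$$X(u)=x(t),\qquad b(u)=\beta(t),\qquad g=\nabla f(X),\qquad e=X'+g .$$

The solution locks when $e$ vanishes on a half-line. Assumption (H) reads $0\le b'/b\le K/u$ and $b\le Ku$. In particular,

$$b(\theta u)\ge\theta^Kb(u)\qquad(0<\theta\le1,\ \theta u\ge1).\tag{2.1}$$

Since $\ddot x=b^2X''+bb'X'$, the system is equivalent to

$$X'=e-g,\qquad e'=g'-Ae+\varepsilon g-b^{-2}\xi,\qquad \xi\in\partial\varphi(e),\tag{2.2}$$

where $A=(\gamma+b')/b$ and $\varepsilon=b'/b-b^{-2}$.

Assume (V), so that $\liminf A>L$. Fix a minimizer $x_*$ and put

$$F=f(X)-\min f,\qquad N=\tfrac12\big(\|g\|^2+\|e\|^2\big),\qquad h=\langle g',X'\rangle .$$

The differential inequalities below hold for almost every large $u$. The letters $C$ and $\delta$ denote positive constants.

The Baillon–Haddad inequality [8] gives $\|g'\|^2\le Lh$. As $g+e=2e-X'$, for $0<\theta<1$ we have

$$\langle g',g+e\rangle\le2\sqrt{Lh}\,\|e\|-h\le-\theta h+\frac{L}{1-\theta}\|e\|^2 .$$

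Choose $\theta$ with $L/(1-\theta)<\liminf A$. Using (2.2), and Young's inequality on the term $(b'/b)\langle g,e\rangle$, we get

$$N'\le-\delta\big(h+\|e\|^2\big)+Cu^{-2}N-b^{-2}\big(r\|e\|+\langle g,e\rangle\big).\tag{2.3}$$

**Step 1: the gradient tends to zero.** We have

$$F'=\langle g,e\rangle-\|g\|^2\le-N+\|e\|^2,\qquad (b^{-2}F)'\le b^{-2}\langle g,e\rangle .$$

Hence

$$\big(F+\delta^{-1}(N+b^{-2}F)\big)'\le-N+Cu^{-2}N\le-N/2 ,$$

so $N$ is integrable. Inequality (2.3) also gives $N'\le CN$. Therefore $N\to0$.

**Step 2: the rates.** Once $\|g\|\le r$, the last term of (2.3) is nonpositive. Thus $\tilde N=\exp(C/u)N$, with $C$ as in (2.3), satisfies

$$\tilde N'\le-\delta\big(h+\|e\|^2\big),\qquad N\le\tilde N\le2N.\tag{2.4}$$

Let $d=\|X-x_*\|$ and $\mathcal E=\frac12d^2+uF+\frac18u^2\tilde N$. Convexity gives $(\frac12d^2)'\le d\|e\|-F$. Consequently

$$\mathcal E'\le-\tfrac12uN+d\|e\|+\big(u-\tfrac\delta8u^2\big)\|e\|^2\le-\tfrac12uN+Cu^{-2}\mathcal E .$$

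By Gronwall's lemma, $\mathcal E$ is bounded and $\int^\infty uN\,du<\infty$. Since $\tilde N$ is nonincreasing, $u^2N\to0$. We integrate (2.4) and use $F\le d\|g\|$ to obtain the following result.

**Theorem 2.1** *Let $f\in\mathcal F_1$ and assume (V). Every solution of (mDRYAD) is bounded and satisfies $f(x(t))-\min f=o(1/B(t))$. Moreover,*

$$N(u)+\int_u^\infty\big(h+\|e\|^2\big)=o(u^{-2}).\tag{2.5}$$

Estimate (2.5) also holds, with $e\equiv0$, along every gradient curve of any $f\in\mathcal F_1$. Indeed $N'=-h\le0$ in that case, and Step 2 applies with $\tilde N=N$.

## 3 A dual estimate

The main part of the force in (1.1) is $\beta^2\nabla^2f(x)\nabla f(x)$. We need to estimate it before locking has occurred.

**Lemma 3.1** *Let $f\in\mathcal F_k$ with $k\in\{2,3\}$, and put $w=\nabla^2f(X)g$.*

*(a) Along a gradient curve, $\|w(U)\|=o(U^{-2+1/k})$ as $U\to+\infty$.*

*(b) Along a solution of (2.2) under (V), the same estimate holds as $U\to+\infty$ within the set $\{U: b(U)^2\ge U\}$.*

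*If $f$ is quadratic, both statements hold with $o(U^{-2})$.*

**Proof.** Write $H=\nabla^2f(X)$ and $H[a]=\langle Ha,a\rangle$. In case (a), take $e\equiv0$ and let $L$ bound $\|H\|$ along the curve, which is bounded. In case (b), choose $\delta$ with $A-L\ge\delta$ for large $u$. Set

$$z=He,\qquad W=\tfrac12\big(\|w\|^2+\|z\|^2\big),\qquad q=H[g]+H[e],\qquad Q=H[w]+\delta\|z\|^2 .$$

The Cauchy–Schwarz inequality for the form $H$ gives $\|w\|^2\le\sqrt{H[g]H[w]}$ and $\|z\|^2\le\sqrt{L\,H[e]}\,\|z\|$. Hence

$$W\le C\sqrt{qQ}.\tag{3.1}$$

Also $h=H[X']$, so $q\le2h+3L\|e\|^2$.

*The time window.* Fix $\eta\in(0,1)$ and put

$$\rho=\eta/U,\qquad \tau=\rho^{-1+1/k},\qquad I=[U-\tau,U].$$

For large $U$ we have $\tau\le U/2$, and (2.5) gives

$$N\le\rho^2\ \text{ and }\ \|X'\|\le2\rho\ \text{ on }I,\qquad \int_Iq\le\rho^2.\tag{3.2}$$

In case (b), (2.1) and $b(U)^2\ge U$ also give $|\varepsilon|\le C/U\le C/\tau$ on $I$. From now on, the constants do not depend on $\eta$ or $U$.

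*The differential inequality.* Define the remainders $R_g=w'-Hg'$ and $R_e=z'-He'$, and put $R=\langle R_g,w\rangle+\langle R_e,z\rangle$. We have $g'=z-w$, so in case (b) equation (2.2) yields

$$W'=H[z]-H[w]-A\|z\|^2+\varepsilon\langle w,z\rangle-b^{-2}\langle He,H\xi\rangle+R .$$

Where $e\ne0$, the vector $\xi$ is a positive multiple of $e$. Thus $\langle He,H\xi\rangle\ge0$ everywhere, and

$$W'\le-Q+CW/\tau+R.\tag{3.3}$$

In case (a) we have $W'=-Q+R$, so (3.3) holds as well.

*The remainder.* We claim that, with $P=H+C\tau^{-1}\mathrm{Id}$,

$$|\langle R_g,w\rangle|\le\tau^{-1}\sqrt{P[g]P[w]},\qquad |\langle R_e,z\rangle|\le\tau^{-1}\sqrt{P[e]P[z]}.\tag{3.4}$$

If $k=2$, the Hessian is Lipschitz near the curve. Hence $\|R_g\|\le C\rho\|g\|$ and $\|R_e\|\le C\rho\|e\|$. Since $\rho=\tau^{-2}$, this proves (3.4).

If $k=3$, then $R_g=Tg$ and $R_e=Te$, where $T=D^3f(X)[X']$ is a symmetric operator. The points $X\pm\tau X'$ stay in a fixed bounded set. By convexity and Taylor's formula,

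$$0\preceq\nabla^2f(X\pm\tau X')\preceq H\pm\tau T+C\tau^2\rho^2\,\mathrm{Id}.$$

Here $\tau^2\rho^2=\tau^{-1}$, so $-P\preceq\tau T\preceq P$. Thus $\|P^{-1/2}TP^{-1/2}\|\le\tau^{-1}$, which proves (3.4).

From (3.2) and (3.4),

$$|R|\le\frac C\tau\Big(q+\frac{\rho^2}\tau\Big)^{1/2}\Big(Q+\frac W\tau\Big)^{1/2}\le\frac12\Big(Q+\frac W\tau\Big)+\frac C{\tau^2}\Big(q+\frac{\rho^2}\tau\Big).$$

*Integration.* Let $s=u-(U-\tau)\in[0,\tau]$. Combining the last bound with (3.3), and then using (3.1), we find

$$(s^2W)'\le CsW-\tfrac12s^2Q+C(q+\rho^2/\tau)\le C(q+\rho^2/\tau).$$

Integration over $I$ gives $\tau^2W(U)\le C\rho^2$. That is, $\|w(U)\|\le C(\eta/U)^{2-1/k}$. Since $\eta$ is arbitrary, (a) and (b) follow.

For a quadratic function we have $R=0$, and the same argument works with $\tau=U/2$. ■

**Theorem 3.1** *Let $f\in\mathcal F_k$ with $k\in\{1,2,3\}$. Every gradient curve satisfies*

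$$\|X''(u)\|=o\big(u^{-2+1/k}\big),$$

*outside a null set if $k=1$.*

**Proof.** For $k=1$, we have $\|X''\|\le C\|g\|=o(1/u)$ almost everywhere. For $k=2,3$, we have $X''=w$, and Lemma 3.1(a) applies. ■

## 4 The critical time scaling

### 4.1 Locking in finite time

**Theorem 4.1** *Let $f\in\mathcal F_k$ with $k\in\{1,2,3\}$, and assume (V) and $(\mathrm C_k)$. Then every solution of (mDRYAD) locks, and it converges weakly to a minimizer of $f$. If $f$ is quadratic, condition $(\mathrm C_k)$ can be dropped.*

**Proof.** Put $\omega=L\|g\|$ if $k=1$, and $\omega=\|w\|$ otherwise. In both cases $\|g'\|\le L\|e\|+\omega$ and $\omega\le L\|g\|$.

We first check that $b^2\omega\to0$. For $k=1$, we have $b^2\omega\le Cu\|g\|$, which tends to zero by (2.5). For $k=2,3$, the same bound applies at the times where $b^2\le u$. At the other times we use Lemma 3.1(b) and $(\mathrm C_k)$. For a quadratic function we use $b\le Ku$ in place of $(\mathrm C_k)$.

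Next, (H) and (2.5) give

$$b^2|\varepsilon|\,\|g\|\le(K^3u+1)\|g\|\to0 .$$

By (2.2), at almost every large $u$ with $e(u)\ne0$,

$$\|e\|'\le-(A-L)\|e\|-b^{-2}\big(r-b^2\omega-b^2|\varepsilon|\,\|g\|\big)\le-\delta\|e\|-\frac r{2K^2u^2}.$$

So $\exp(\delta u)\|e\|$ is eventually nonincreasing. While it is positive, its derivative is at most $-r\exp(\delta u)/(2K^2u^2)$. It therefore reaches zero in finite time and stays there.

From then on $X$ is a gradient curve. It converges weakly to a minimizer by Bruck's theorem [10]. ■

The locked motions themselves require no viscosity.

**Corollary 4.1** *Let $f\in\mathcal F_k$ with $k\in\{1,2,3\}$, and assume $(\mathrm C_k)$. For every gradient curve $X$ and every $\gamma\ge0$, the curve $x(t)=X(B(t))$ solves (mDRYAD) for large $t$.*

**Proof.** We have $\ddot x=\beta^2X''+\dot\beta X'$ and $\dot\beta\le K^3B$. By Theorem 3.1 and (2.5), $\ddot x+\nabla f(x)\to0$ outside a null set. Hence (1.1) holds for large $t$. ■

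### 4.2 Slipping above the threshold

**Theorem 4.2** *Let $k\ge1$ be an integer and let $L>0$. Suppose that $(\mathrm C_k)$ fails. There is an even function $f\in\mathcal F_k$ on $\mathbb R$, with $L$-Lipschitz derivative and unique minimizer $0$, such that the following hold for every $r>0$ and every $\gamma\ge0$.*

*(i) A solution that locks is identically zero for large $t$.*

*(ii) For all small $x_0>0$, every solution with $x(t_0)=x_0$ and $\dot x(t_0)=-\beta(t_0)f'(x_0)$ stays positive. In particular, it does not lock.*

**Proof.** *Construction.* Put $\lambda=L/2$ and $a_n=2^{-n}$ for $n\geq 0$. Given numbers $u_n\ge1$, set

$$\rho_n=a_n/u_n,\qquad \ell_n=\lambda^{-1}\rho_n^{1/k}.$$

Since $(\mathrm C_k)$ fails, we can choose the $u_n$ successively so that

$$u_{n+1}\ge2u_n,\qquad \ell_n\le\frac{a_n}{n+4},\qquad b(u_n)^2\rho_n^{2-1/k}\ge2^n.\tag{4.1}$$

Take a smooth function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,+\infty)$, with $0\le\chi'\le2$, $\chi(\frac12)=\frac12$ and $\chi'(\frac12)=1$. Let $f'$ be odd, equal to $\rho_0$ on $[1,+\infty)$, and given on $[a_{n+1},a_n]$ by

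$$f'(x)=\rho_{n+1}+(\rho_n-\rho_{n+1})\,\chi\Big(\frac{x-a_{n+1}}{\ell_n}\Big).$$

Then $f$ is smooth away from $0$, where $0\le f''\le2\lambda=L$. On $[a_{n+1},a_n]$ we have $|f^{(j+1)}|\le C\rho_n^{1-j/k}$ for $0\le j\le k$. So the derivatives of orders $1,\dots,k$ tend to zero at the origin, and $f^{(k+1)}$ is bounded. Hence $f\in\mathcal F_k$.

Let $\Theta(x)=\int_x^1ds/f'(s)$. The interval $[a_{j+1},a_j]$ contributes at most $u_{j+1}$ to this integral, so $\Theta(a_n)\le2u_n$. For $x\in[a_{n+1},a_n]$, the monotonicity of $f'$ gives

$$f'(x)\Theta(x)\le2\rho_nu_n+(a_n-x)\le6x.\tag{4.2}$$

At the points $m_n=a_{n+1}+\ell_n/2$ we have

$$\Theta(m_n)\ge\frac{u_n}4,\qquad f'(m_n)\ge\frac{\rho_n}2,\qquad f''(m_n)\ge\frac{\rho_n}{2\ell_n}\ge\frac n{2u_n}.\tag{4.3}$$

*Proof of (i).* Suppose that a solution is locked and is not zero. By symmetry we may take it positive. Then $\Theta(x(t))-B(t)$ is constant. For large $n$, the solution therefore passes through $m_n$ at a time when $B\ge u_n/8$.

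At that time $\dot\beta/\beta^2\le8K/u_n$. Using (4.3), (2.1) and (4.1), we obtain for large $n$

$$\ddot x=\beta^2f'(m_n)\Big(f''(m_n)-\frac{\dot\beta}{\beta^2}\Big)\ge\frac{\beta^2\rho_n^2}{8\ell_n}\ge\frac\lambda8\,64^{-K}\,2^n .$$

Since $\ddot x$ is continuous along this locked motion, (1.1) is violated.

*Proof of (ii).* Choose $x_0\in(0,1)$ so small that

$$\Theta(x_0)\ge1,\qquad 7K^3x_0<r,\qquad f'(x_0)+49K^2x_0<r .$$

Let $[t_0,T)$ be the maximal interval on which

$$x>0,\qquad \dot x<0,\qquad Bf'(x)<7x,\qquad \dot x+7Kx>0.\tag{4.4}$$

These conditions hold at $t_0$ by (4.2) and (H). Put $y=\dot x+\beta f'(x)$, so that $y(t_0)=0$. Almost everywhere on the part of $[t_0,T)$ where $y>0$,

$$\dot y=-\gamma y-r-f'(x)+\dot\beta f'(x)+\beta f''(x)\dot x\le-r+7K^3x_0<0 .$$

Hence $y\le0$ on $[t_0,T)$. It follows that $\Theta(x)\ge B$, and then $Bf'(x)\le6x$ by (4.2). The last condition of (4.4) also gives $x(t)\ge x_0\exp(-7K(t-t_0))$.

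Suppose that $T<\infty$. By these bounds, the first three conditions of (4.4) still hold at $T$. So $\dot x(T)=-7Kx(T)$, and therefore $y(T)\le-Kx(T)<0$. Just before $T$ we then have $\ddot x\ge r-f'(x_0)$, so

$$\frac d{dt}(\dot x+7Kx)\ge r-f'(x_0)-49K^2x_0>0 .$$

A positive increasing function cannot reach zero at $T$. Thus $T=+\infty$, and (i) shows that the solution does not lock. ■

Theorems 4.1 and 4.2 together answer the question of the introduction.

**Corollary 4.2** *Fix $k\in\{1,2,3\}$ and $L>0$, and suppose that $\liminf\gamma/\beta>L$. The following are equivalent.*

*(a) In every Hilbert space, and for every $f\in\mathcal F_k$ with $L$-Lipschitz gradient, every solution of (mDRYAD) locks.*

*(b) $\beta^2=O(B^{2-1/k})$.*

*For $\beta(t)=ct^p$, condition (b) means $p\le2k-1$. In general it implies $B(t)=O(t^{2k})$.*

The last assertion follows by integrating $\dot B\le CB^{1-1/(2k)}$.

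**Remark 4.1** The exponent in Theorem 3.1 is optimal. Suppose that $\|X''\|=O(u^{-\nu})$ held throughout $\mathcal F_k$ for some $\nu>2-1/k$. Choose $p$ with $2-1/k<2p/(p+1)<\nu$. The proof of Corollary 4.1 would then give a nonzero locked solution for the function of Theorem 4.2, contradicting (i).

## 5 The viscosity produced by time scaling (DRYAD)

Applying to (DRYAD) the time scaling of [4, Section 4.1] and then adding $\ddot x$ gives (mDRYAD) with $\gamma(t)=\gamma_0/\beta(t)$. This coefficient does not satisfy (V) when $\beta$ is unbounded. For $\beta(t)=ct$, we obtain the equation of Su, Boyd and Candès [14] with an additional friction term:

$$\ddot x+\frac{\gamma_0}{ct}\dot x+(1+\gamma_0)\nabla f(x)+\partial\varphi\big(\dot x+ct\nabla f(x)\big)\ni0 .$$

Corollary 4.1 and Theorem 4.2 still apply. For strongly convex quadratics we can also decide whether all solutions lock.

**Theorem 5.1** *Let $\mathcal H\neq\{0\}$ and $f(x)=\frac12\langle Sx,x\rangle$, where $S$ is bounded and symmetric, and $S\succeq\mu\,\mathrm{Id}$ with $\mu>0$. Let $\beta(t)=ct^p$ and $\gamma=\gamma_0/\beta$, with $c>0$ and $\gamma_0\ge0$.*

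*(i) If $p=1$, every solution locks.*

*(ii) If $p>1$, every solution with sufficiently large Cauchy data fails to lock, and $(x,\dot x)$ does not tend to $(0,0)$.*

**Proof.** We work in the time $t$, with $g=Sx$, $e=g+\dot x/\beta$ and $\zeta=\gamma_0e+\xi$. The equation reads $\ddot x=-\zeta-g$. Define

$$\mathcal G=\tfrac12\langle S\dot x,\dot x\rangle+\tfrac12\|g\|^2+\tfrac{\gamma_0}2\|e\|^2+r\|e\| .$$

The chain rule gives $\dot{\mathcal G}=\langle\zeta,\dot e-S\dot x\rangle$ almost everywhere, that is,

$$\dot{\mathcal G}=-\frac{\|\zeta\|^2+\langle\zeta,e\rangle}\beta+\frac{1-\dot\beta}{\beta^2}\langle\zeta,\dot x\rangle.\tag{5.1}$$

(i) Since $\langle\zeta,e\rangle\ge0$ and $\mu\|\dot x\|^2\le2\mathcal G$, Young's inequality gives

$$\dot{\mathcal G}\le-\frac{\|\zeta\|^2}{2\beta}+Ct^{-3}\mathcal G .$$

Hence $\int^\infty\|\zeta\|^2\,dt/t<\infty$. We have $\|\zeta\|\ge r$ wherever $e\ne0$, so the set $\{e=0\}$ has infinite measure.

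At almost every point $t_1$ of this set, $\dot e(t_1)=0$ and the equation holds. This gives

$$\big\|\big(\beta(t_1)^2S+(1-c)\mathrm{Id}\big)g(t_1)\big\|=\|\xi(t_1)\|\le r .$$

For large $t$, the function $(c^2t^2\lambda+1-c)\exp(-\lambda B(t))$ is positive and nonincreasing in $t$, simultaneously for all $\lambda\ge\mu$. Choose $t_1$ in that range. By the spectral theorem, the curve

$$t\mapsto\exp\big(-(B(t)-B(t_1))S\big)x(t_1)$$

satisfies (1.1) on $[t_1,+\infty)$. It has the same Cauchy data as $x$ at $t_1$, so it equals $x$ by uniqueness.

(ii) Identity (5.1) gives $|\dot{\mathcal G}|\le C(1+\mathcal G)/\beta$, and now $1/\beta$ is integrable. Thus $\inf\mathcal G>0$ whenever $\mathcal G(t_0)$ is large enough. In that case $(x,\dot x)$ cannot tend to zero. A locked solution does tend to zero together with its velocity, so this solution does not lock. ■

Part (ii) shows that the viscosity assumption in Theorem 4.1 cannot simply be omitted.

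## 6 Conclusion

Once the state has a mass, dry friction can enforce only a limited time scaling of the gradient flow. Under (V), we have found this limit exactly for the first three orders of smoothness. At the first order it is Nesterov's quadratic scale.

Theorem 4.2 gives a necessary condition for every $k$, but we have not determined the exact threshold for $k\ge4$. The appendix shows that the formula $2k-1$ cannot describe, for all $k$, the scales at which every gradient curve can be followed. The global behavior for nonquadratic $f$ under the weak viscosity of Section 5 also remains open.

## A A convex quartic polynomial

For quadratics, Theorem 4.1 allows exponential time scales. Degree four already behaves differently.

**Theorem A.1** *There are a continuous convex polynomial $f$ of degree four on $\ell^2$, which has a minimizer, a gradient curve $X$ of $f$, and times $u_n\to+\infty$ such that*

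$$\|X''(u_n)\|\ge u_n^{-55/28-o(1)} .$$

*Consequently, the estimate of Theorem 3.1 is false for $k\ge29$. If $\beta(t)=ct^p$ with $p>55$, no solution of (mDRYAD) locks onto $X$, whatever $r$ and $\gamma$.*

**Proof.** *A planar example.* Let

$$G(s,z)=s+s^2+s^2z+(s^2+z^2)^2 .$$

The Hessian of the last term dominates $4(s^2+z^2)\mathrm{Id}$. Hence

$$\nabla^2G\succeq\begin{pmatrix}2+2z+4z^2&2s\\2s&4s^2\end{pmatrix}\succeq0,$$

because $2+2z+4z^2\ge7/4$. So $G$ is convex. It is also coercive.

For $\Lambda\ge1$, let $Y=(Y_1,Y_2)$ be the gradient curve of $G_\Lambda(y_1,y_2)=G(y_1,\sqrt\Lambda\,y_2)$ with $Y(0)=(1,0)$. The functions $s=Y_1$ and $z=\sqrt\Lambda\,Y_2$ satisfy

$$s'=-1-2s(1+z)-4s(s^2+z^2),\qquad z'=-\Lambda\big(s^2(1+4z)+4z^3\big).$$

The strip $-\frac14\le z\le0$ is invariant. In this strip, $-8\le s'\le-1$ as long as $0\le s\le1$. So $s$ vanishes at some time $\theta_\Lambda\in[\frac18,1]$.

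Put $a=\Lambda^{-3/7}$, and rescale by

$$s(\theta_\Lambda+a\sigma)=a\,\hat s(\sigma),\qquad z(\theta_\Lambda+a\sigma)=a^{2/3}\hat z(\sigma).$$

As $\Lambda\to\infty$, we have $\hat s(\sigma)\to-\sigma$ uniformly on $[-2,1]$. Moreover,

$$\hat z'=-\hat s^2(1+4z)-4\hat z^3,\qquad Y_2''=\Lambda^{1/14}\hat z'' .$$

For large $\Lambda$ this gives $|\hat z|'\le5-4|\hat z|^3$ on $[-2,1]$. Therefore $\hat z$ and $\hat z'$ are bounded on $[-1,1]$, uniformly in $\Lambda$.

Suppose that $\max_{[-1,1]}|\hat z''|\to0$ along a sequence $\Lambda\to\infty$. A subsequence of the $\hat z$ would then converge to an affine solution of $\hat z'=-\sigma^2-4\hat z^3$. No such solution exists. Hence there is $c_0>0$ such that, for all large $\Lambda$,

$$\|Y''\|\ge c_0\Lambda^{1/14}\quad\text{at some time in }[\tfrac1{16},2].\tag{A.1}$$

*The direct sum.* On $\ell^2(\mathbb N^*;\mathbb R^2)$, with $\Lambda_n=2^n$, define

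$$f(x)=\sum_{n\ge1}n^{-4}\Lambda_n^{-2}\,G_{\Lambda_n}(nx_n).$$

The linear coefficients are square-summable, and all the other coefficients are bounded. So $f$ is a continuous convex quartic. The minimizers of the summands have norm $O(1/n)$, so together they form a minimizer of $f$.

Let $Y^{(n)}$ be the planar curve for $\Lambda_n$. The gradient curve of $f$ starting from $((1/n,0))_{n\geq 1}$ has components

$$X_n(u)=n^{-1}Y^{(n)}\big(u/(n^2\Lambda_n^2)\big).$$

By (A.1), for large $n$ there is a time $u_n\asymp n^2\Lambda_n^2$ at which

$$\|X''(u_n)\|\ge c_0\,n^{-5}\Lambda_n^{-55/14}=u_n^{-55/28-o(1)} .$$

This proves the first assertion. It contradicts the estimate of Theorem 3.1 for $k\ge29$, since then $2-1/k>55/28$.

Finally, a solution locked onto $X$ has the form $x(t)=X(B(t)+\text{const})$. It satisfies $\ddot x=\beta^2X''+o(1)$, with $\beta^2\asymp B^{2p/(p+1)}$. If $p>55$, then $2p/(p+1)>55/28$, and (1.1) fails. ■
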